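# Sharp Bounds on the Signal Error in Recovery from Highly Corrupted Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—An $s$-sparse signal $x$ is observed through $b=Ax+f+e$, where $f$ has $t\ge s$ arbitrarily large entries and $e$ is noise. Known guarantees for the extended Dantzig selector with tolerance $\eta$ bound the joint error of $(x,f)$ by $O(\eta\sqrt{s+t})$. We ask how much of this error falls on the signal. Let $\delta$ be the generalized restricted isometry constant of $[A,I]$ of order $(2t,2t)$. If $\eta$ exceeds the noise level by a relative margin of order $\delta$, the signal error is $O(\eta(\sqrt s+\delta\sqrt t))$ over a wide range of balance parameters. For Gaussian matrices of polynomially related dimensions, no decoder does better. For smaller margins we also find the exact order of the worst-case error, which can be polynomially larger. Finally, at the customary balance parameter $\sqrt{s/t}$, the best-tuned extended Lasso has signal error of order $\eta\sqrt t$.

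**Index Terms**—Corrupted compressed sensing, Dantzig selector, Lasso, minimax error, restricted isometry property.

## I. INTRODUCTION

Compressed sensing reconstructs a sparse vector $x\in\mathbb R^n$ from data $Ax+e$, where $A\in\mathbb R^{m\times n}$. Two standard decoders are the Lasso and the Dantzig selector [1], and they obey comparable error bounds [2]. When some measurements are grossly wrong, the model becomes

$$b=Ax+f+e=\Phi\begin{bmatrix}x\\ f\end{bmatrix}+e,\qquad \Phi=[A,I],\tag{1}$$

where $x$ is $s$-sparse and $f$ is $t$-sparse [3], [4]. Nguyen and Tran [5] studied the extended Lasso

$$\min_{x',f'}\ \|x'\|_1+\lambda\|f'\|_1+\frac1{2\rho}\|b-Ax'-f'\|_2^2.\tag{2}$$

Li, Chen and Li [6] introduced the extended Dantzig selector

$$\min_{x',f'}\ \|x'\|_1+\lambda\|f'\|_1\quad\text{subject to}\quad\|\Phi^T(b-Ax'-f')\|_\infty\le\eta.\tag{3}$$

Under a restricted isometry property (RIP), with $\lambda$ comparable to $\sqrt{s/t}$ and the true pair feasible, they proved that the joint error is $O(\eta\sqrt{s+t})$. Yin and Li [7] refined this to an oracle inequality, in which each gross error still contributes a full noise term. A related linear program in [8] has a bound of the same joint type.

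Often only $x$ is of interest, and $t$ is much larger than $s$. This raises the question: *how much of the error of (3) falls on the signal?*

For the Lasso with Gaussian design and Gaussian noise of variance $\sigma^2$, Dalalyan and Thompson [9] obtained the signal error $\sigma(\sqrt s+t/\sqrt m)$, up to logarithms. See [10] for better logarithms and [11] for a lower bound. The proof in [9] freezes the estimated corruption and uses optimality in the signal alone. This step is unavailable for (3), because the true signal need not be feasible once the estimated corruption is frozen.

We show that the answer for (3) depends on the *margin* $\gamma$ in the noise bound $\|\Phi^Te\|_\infty\le(1-\gamma)\eta$. Our contributions are the following.

1. Under the RIP, we compare the estimate with the soft-thresholding of $x+A^Te$, which does not involve $f$. With a fixed margin, the corruption term $\eta\sqrt t$ of [6], [7] is multiplied by the RIP constant.
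2. For Gaussian matrices, we determine the worst-case signal error of (3) up to constants, on both sides of a transition at $\gamma\asymp\theta:=\sqrt{t\log n/m}$. Above the transition, (3) is minimax optimal.
3. We determine the same error for (2) with the best $\rho$. Unlike (3), it deteriorates as $\lambda$ decreases.

In the regime of Theorem 2, the worst-case signal errors divided by $\eta$ have the following orders.

| Decoder | $\lambda=\sqrt{s/t}$ | $\lambda=1$ |
|---|---|---|
| Best possible | $\sqrt s+\theta\sqrt t$ | $\sqrt s+\theta\sqrt t$ |
| (3) with $\gamma\ge C\theta$ | $\sqrt s+\theta\sqrt t$ | $\sqrt s+\theta\sqrt t$ |
| (3) with $\gamma=0$ | $(st)^{1/4}+\theta\sqrt t$ | $\sqrt t$ |
| (2) with the best $\rho$ | $\sqrt t$ | $\sqrt s+\theta\sqrt t$ |

Approximation by soft-thresholding is known for the Lasso [12], [13]. The dual of the Dantzig selector has been used to give conditions under which it equals the Lasso [14], [15]. We use the dual to count the coordinates at which the soft-thresholding equation fails.

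Section II collects definitions and lemmas. Sections III and IV treat models (3) and (2), and Section V discusses what remains open. The theorems are proved in the appendices.

We write $x_{\max(s)}$ for the restriction of $x$ to its $s$ largest entries in absolute value, and $x_{-\max(s)}=x-x_{\max(s)}$. The $j$th column of $A$ is $A_j$, and $\mathbf 1_S$ is the indicator vector of $S$. The map $\operatorname{soft}_\eta(a)=\operatorname{sign}(a)(|a|-\eta)_+$ acts entrywise. A Gaussian matrix has independent $\mathcal N(0,1/m)$ entries. Throughout, $1\le s\le t\le m$ and $\eta>0$.

## II. DEFINITIONS AND SUPPORTING LEMMAS

**Definition 1** ([4]). The constant $\delta_{s,t}$ is the least $\delta$ such that $\big|\|Ax+f\|_2^2-\|x\|_2^2-\|f\|_2^2\big|\le\delta(\|x\|_2^2+\|f\|_2^2)$ for all $s$-sparse $x$ and $t$-sparse $f$.

**Definition 2.** The noise $e$ has *margin* $\gamma\in[0,1]$ if $\|\Phi^Te\|_\infty\le(1-\gamma)\eta$.

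**Definition 3.** Fix $A$ and $\gamma$. The *worst-case signal error* of a decoder is the supremum of $\|\hat x-x\|_2/\eta$ over all $s$-sparse $x$, all $t$-sparse $f$ and all $e$ with margin $\gamma$. We denote it by $R_{\rm DS}$ for (3) and by $R_{\rm L}(\rho)$ for (2). Its infimum over all decoders is $R_*$.

All our bounds hold however ties between minimizers are broken.

### A. Auxiliary Lemmas

Put

$$E=\Phi^T\Phi-I,\qquad N(w)=\|w\|_2+\|w\|_1/\sqrt t.$$

The first lemma is a quantitative form of a result in [3]. We use the following fact [16]. Except with probability $2e^{-a^2/2}$, the singular values of a $k_1\times k_2$ matrix of independent standard normals, $k_1\ge k_2$, lie within $\sqrt{k_2}+a$ of $\sqrt{k_1}$.

**Lemma 1.** Let $A$ be Gaussian, $n\ge m$, and $\delta:=20\sqrt{t\log(en/t)/m}\le1$. Then $\delta_{2t,2t}\le\delta$ with probability at least $1-2/n$.

*Proof:* Apply the fact with $a^2=10t\log(en/t)$ to all $m\times2t$ and $2t\times2t$ submatrices of $\sqrt mA$. There are at most $2(en/t)^{4t}$ of them. The principal submatrix of $E$ given by columns $U$ and rows $V$ of $A$ has norm at most $\|A_U^TA_U-I\|+\|A_{V,U}\|$, which is then at most $\delta$. ∎

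**Lemma 2.** Let $\delta_{2t,2t}\le\delta\le1/100$. Every $w\in\mathbb R^{n+m}$ satisfies

$$\|(Ew)_{\max(t)}\|_2\le\delta N(w),\qquad|\langle w,Ew\rangle|\le\delta N(w)^2.\tag{4}$$

If also $\|\Phi^T\Phi w\|_\infty\le2$, then

$$9N(w)\le5\sqrt t+20\|w\|_1/\sqrt t.\tag{5}$$

*Proof:* For $t$-sparse $v,v'$ we have $|\langle v,Ev'\rangle|\le\delta\|v\|_2\|v'\|_2$. Split $w$ into blocks of $t$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $N(w)$, which gives (4).

Under the additional hypothesis, $\|w\|_2^2\le2\|w\|_1+\delta N(w)^2$. Hence $\|w\|_2\le\sqrt t/2+\|w\|_1/\sqrt t+N(w)/10$, and (5) follows. ∎

For the rest of this section, rescale so that $\eta=1$. Let $w=(x,f)$, let $\hat w=(\hat x,\hat f)$ solve (3), and set

$$d=\hat w-w=(z,h),\qquad y=w+\Phi^Te,\qquad p=Ed,\qquad r=b-\Phi\hat w.$$

Then

$$\Phi d=e-r,\qquad\Phi^Tr=y-p-\hat w.\tag{6}$$

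Write the objective as $\|w\|_\nu=\sum_j\nu_j|w_j|$, where $\nu_j=1$ on signal coordinates and $\nu_j=\lambda$ on corruption coordinates. Linear programming duality gives $u\in\mathbb R^{n+m}$ such that

$$\Phi^T\Phi u\in\partial\|\cdot\|_\nu(\hat w),\qquad u_j\ne0\ \Rightarrow\ (\Phi^Tr)_j=\operatorname{sign}(u_j).\tag{7}$$

Put $q=Eu$.

**Lemma 3.** For every $j$, we have $|\hat w_j-\operatorname{soft}_1(y_j-p_j)|\le2$. If $|q_j|<\nu_j$, then $\hat w_j=\operatorname{soft}_1(y_j-p_j)$. If in addition $|y_j-p_j|<1$, then $u_j=0$.

*Proof:* Feasibility and (6) give $|y_j-p_j-\hat w_j|\le1$. This proves the first claim, and the second when $\hat w_j=0$.

Suppose $|q_j|<\nu_j$ and $\hat w_j>0$. By (7), $u_j+q_j=\nu_j$. Thus $u_j>0$, and so $y_j-p_j-\hat w_j=1$. The case $\hat w_j<0$ is symmetric.

Under the last hypothesis, $\hat w_j=0$ and $|(\Phi^Tr)_j|<1$, so $u_j=0$. ∎

The next lemma is a cone inequality that also controls the dual vector. Its hypotheses are

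$$\delta_{2t,2t}\le\delta,\qquad0<\delta\le\frac1{100},\qquad\max\Big\{\frac st,\ 100\,\delta\sqrt{\frac st}\Big\}\le\lambda\le1,\tag{8}$$

$$\|x_{-\max(s)}\|_1+\lambda\|f_{-\max(t)}\|_1\le\lambda t\eta.\tag{9}$$

The range of $\lambda$ in (8) always contains $[\sqrt{s/t},1]$. Condition (9) allows approximately sparse $x$ and $f$.

**Lemma 4.** Assume (8) and (9) with $\eta=1$, and let $e$ have margin $\gamma$. Then

$$N(d)\le25\sqrt t,\qquad\|d\|_\nu+\gamma\|u\|_1\le11\lambda t.$$

If $\gamma>0$, then also $N(u)\le25\sqrt t\,\max\{1,\lambda/\gamma\}$.

*Proof:* By (6) and (7),

$$\|\hat w\|_\nu-\|w\|_\nu\le\langle\Phi^T\Phi u,d\rangle=\langle u,\Phi^Te-\Phi^Tr\rangle\le-\gamma\|u\|_1.$$

Let $S$ and $T$ index the $s$ largest entries of $x$ and the $t$ largest entries of $f$. The triangle inequality and (9) give

$$\|d\|_\nu+\gamma\|u\|_1\le2\|z_S\|_1+2\lambda\|h_T\|_1+2\lambda t.$$

Since $\|\Phi^T\Phi d\|_\infty\le2$, we have $|d_j|\le2+|p_j|$. By (4) and (8),

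$$\|d\|_\nu+\gamma\|u\|_1\le4s+6\lambda t+2\delta(\sqrt s+\lambda\sqrt t)N(d)\le10\lambda t+\frac{\lambda\sqrt t}{25}N(d).\tag{10}$$

As $\|d\|_\nu\ge\lambda\|d\|_1$, inequality (5) yields $9N(d)\le205\sqrt t+0.8N(d)$. Hence $N(d)\le25\sqrt t$, and (10) gives the second claim. Finally, $\|\Phi^T\Phi u\|_\infty\le1$ by (7), so (5) applies to $u$ and gives the last claim. ∎

## III. SIGNAL ERROR OF THE EXTENDED DANTZIG SELECTOR MODEL

Define

$$x^\circ=\operatorname{soft}_\eta(x+A^Te).$$

This is what the ordinary Dantzig selector would return if $A$ had orthonormal columns and there were no corruption. If $\|A^Te\|_\infty\le\eta$, then $x_j^\circ$ lies between $0$ and $x_j$, and

$$|x_j^\circ-x_j|\le\min\{|x_j|,2\eta\}.\tag{11}$$

**Theorem 1.** Assume (8) and (9), let $e$ have margin $\gamma$, and let $(\hat x,\hat f)$ solve (3).

(i) With an absolute constant $C$, and with $\lambda\delta/0=\infty$,

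$$\|\hat x-x^\circ\|_2\le C\eta\sqrt t\,\Big(\delta+\min\Big\{\sqrt\lambda,\ \frac{\lambda\delta}\gamma\Big\}\Big).$$

(ii) If $x$ is $s$-sparse, $f$ is $t$-sparse and $\gamma\ge50\delta$, then

$$\|\hat x-x^\circ\|_2\le100\,\delta\eta\sqrt t.$$

In this case $\hat x$ has at most $1250\,\delta^2t/\gamma^2$ nonzero entries outside $\operatorname{supp}(x)$.

The proof is in Appendix A. Part (i) and (11) give an oracle inequality for the signal alone.

**Corollary 1.** Under the hypotheses of Theorem 1 with $\gamma>0$,

$$\|\hat x-x\|_2\le\Big(\sum_j\min\{x_j^2,4\eta^2\}\Big)^{1/2}+\frac{2C}\gamma\,\delta\eta\sqrt t.$$

**Corollary 2.** Let $A$ be Gaussian, with $n\ge m\to\infty$ and $t\log(en/t)=o(m)$. Let $e\sim\mathcal N(0,\sigma^2I)$ be independent of $A$, and let $x$ be deterministic and $s$-sparse. Fix $\varepsilon\in(0,1)$, and take $\eta=(1+\varepsilon)\sigma\sqrt{2\log n}$ and $\sqrt{s/t}\le\lambda\le1$. With probability tending to one, simultaneously for all $t$-sparse $f$,

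$$\|\hat x-x\|_2\le(1+o(1))\,\eta\sqrt s+2000\,\eta t\sqrt{\frac{\log(en/t)}m}.$$

*Proof:* Given $e$, the entries of $A^Te$ are $\mathcal N(0,\|e\|_2^2/m)$. A union bound shows that $e$ has margin $\varepsilon/4$ with probability tending to one. On this event, with $S=\operatorname{supp}(x)$,

$$\|x^\circ-x\|_2\le\eta\sqrt s+\|(A^Te)_S\|_2.$$

The last norm has second moment at most $s\sigma^2=o(s\eta^2)$. Now apply Lemma 1 and Theorem 1(ii). ∎

**Remark 1.** When $\log s=o(\log n)$, the asymptotic minimax error without any corruption is $\sigma\sqrt{2s\log n}$ [17]. Thus $o(\sqrt{sm/\log n})$ adversarial corruptions cost the selector nothing in the leading constant, apart from the arbitrary factor $1+\varepsilon$.

We next show that Theorem 1 is sharp for typical Gaussian matrices. Fix $D\ge2$ and consider

$$m^2\le n\le m^D,\qquad s\le t\le m^{1-1/D},\qquad0\le\gamma\le\tfrac12,\qquad\theta=\sqrt{\frac{t\log n}m}.\tag{12}$$

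The constants in $\asymp$ depend only on $D$. The parameters $n,s,t,\lambda,\gamma$ may vary with $m$.

**Theorem 2.** Let $A$ be Gaussian, assume (12), and let $\lambda$ lie in the range (8) with $\delta=30\theta$. With probability tending to one as $m\to\infty$, the following hold.

(i) $R_*\asymp\sqrt s+\theta\sqrt t$.

(ii) If $\gamma\ge1500\,\theta$, then $R_{\rm DS}\asymp\sqrt s+\theta\sqrt t$.

(iii) If $\gamma\le\theta/16$, then

$$R_{\rm DS}\asymp\sqrt s+\theta\sqrt t+\sqrt t\,\min\Big\{\sqrt\lambda,\ \frac{\lambda\theta}\gamma\Big\}.$$

The proof is in Appendix B.

**Remark 2.** Take $s=1$, $t\asymp\sqrt{m/\log n}$ and $\lambda=1$. As the margin grows from $\theta/16$ to $1500\theta$, the error falls from order $\sqrt t$ to order $1$. Since $\theta\to0$, a vanishing relative increase of $\eta$ produces a polynomial gain.

**Remark 3.** The setting of [6] corresponds to $\gamma=0$ and $\lambda=\sqrt{s/t}$, where the signal error has exact order $(st)^{1/4}+\theta\sqrt t$. The optimal order can be restored by doubling $\eta$. It can also be restored without a margin by taking the smallest $\lambda$ in (8), for which $\lambda t=O(s+\theta^2t)$.

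## IV. SIGNAL ERROR OF THE EXTENDED LASSO MODEL

In (3), the parameter $\lambda$ does not affect the constraint. In (2), it also fixes the ratio of the residual bounds $\|A^Tr\|_\infty\le\rho$ and $\|r\|_\infty\le\lambda\rho$. No choice of $\rho$ compensates for this coupling.

**Theorem 3.** Let $A$ be Gaussian, assume (12), and let $\sqrt{s/t}\le\lambda\le1$. With probability tending to one,

$$\inf_{\rho>0}R_{\rm L}(\rho)\asymp\frac{\sqrt s}\lambda+\theta\sqrt t.$$

The proof is in Appendix C.

**Remark 4.** At $\lambda=1$ the Lasso is optimal, in agreement with [9]. At $\lambda=\sqrt{s/t}$ its signal error has the same order as the joint bound of [6]. With that same penalty and a margin, the Dantzig selector is better by a factor of order $\min\{\sqrt{t/s},1/\theta\}$.

## V. CONCLUSIONS AND DISCUSSION

Given a margin of the order of the RIP constant $\delta$, only an $O(\delta)$ fraction of the corruption error of the extended Dantzig selector reaches the signal (Theorem 1). For Gaussian matrices, this fraction and this margin are both of optimal order (Theorem 2). The selector remains optimal at balance parameters where the extended Lasso does not (Theorem 3).

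Theorem 1 uses the RIP of order $(2t,2t)$, whereas [6] uses order $(2s,2t)$. By Lemma 1, it still applies with the order of measurements required in the Gaussian corollaries of [6]. Our lower bounds concern worst-case noise in the regime (12). For Gaussian noise we do not improve the logarithms in the corruption term of [10]. The range $\lambda>1$ and the behavior inside the window $\theta/16<\gamma<1500\theta$ remain open.

## APPENDIX A
## PROOF OF THEOREM 1

Rescale so that $\eta=1$, and use the notation of Section II. Let $V$ index the $t$ largest entries of $p$. Lemmas 2 and 4 give

$$\|p_V\|_2\le25\delta\sqrt t,\qquad|p_j|\le25\delta\quad(j\notin V).\tag{13}$$

Let $Q=\{j\le n:|q_j|\ge1\}$. By (4),

$$\min\{|Q|,t\}\le\delta^2N(u)^2.\tag{14}$$

For $j\le n$, define

$$\alpha_j=\min\big\{|\hat x_j-x_j^\circ|,\ |\operatorname{soft}_1(y_j-p_j)-\operatorname{soft}_1(y_j)|\big\},\qquad\beta_j=|\hat x_j-x_j^\circ|-\alpha_j.$$

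Then $\alpha_j\le|p_j|$. By Lemma 3, $0\le\beta_j\le2$ and $\beta$ is supported on $Q$. From (8), (9) and (11) we get $\|x^\circ-x\|_1\le2s+\lambda t\le3\lambda t$. Lemma 4 therefore gives

$$\|\alpha\|_1+\|\beta\|_1\le14\lambda t.\tag{15}$$

*Part (i).* We have $\|\beta\|_2^2\le\min\{4|Q|,28\lambda t\}$. Since $\lambda\le1$, inequality (14) and Lemma 4 imply

$$\|\beta\|_2\le C\sqrt t\,\min\{\sqrt\lambda,\ \delta+\lambda\delta/\gamma\}.$$

It remains to bound $\alpha$. If $\gamma<50\delta$, then (13) and (15) give

$$\|\alpha\|_2^2\le625\delta^2t+350\delta\lambda t\le Ct(\delta^2+\lambda^2).$$

This suffices, because $\lambda\le50\min\{\sqrt\lambda,\lambda\delta/\gamma\}$ in this case.

If $\gamma\ge50\delta$ and $j\notin V$, then $\alpha_j>0$ forces $|y_j|>1-25\delta$, and hence $|x_j|>\gamma/2$. By (9), there are at most $s+2\lambda t/\gamma$ such indices. Thus

$$\|\alpha\|_2^2\le625\delta^2(2t+2\lambda t/\gamma)\le C\delta^2t(1+\lambda^2/\gamma^2).$$

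Here $\lambda\delta/\gamma\le\sqrt\lambda$, so (i) follows.

*Part (ii).* We claim that $N(u)\le25\sqrt t$. For $\lambda\le\gamma$, this is Lemma 4. For $\lambda>\gamma$, that lemma and (4) give

$$\|q_{\max(t)}\|_2\le25\delta\sqrt t\,\lambda/\gamma\le\lambda\sqrt t/2.$$

Let $W$ index the $t$ largest entries of $q$. For $j\notin\operatorname{supp}(w)\cup V\cup W$,

$$|q_j|\le\lambda/2<\nu_j,\qquad|y_j-p_j|\le1-\gamma+25\delta<1.$$

Lemma 3 shows that $u_j=0$ at these indices, so $u$ is $4t$-sparse. By (7), $|u_j|\le1+|q_j|$. Hence

$$\|u\|_1\le4t+4\sqrt t\,\|q_{\max(t)}\|_2\le6t,$$

and (5) proves the claim.

Since $25\delta<1$, inequality (14) now gives $|Q|\le625\delta^2t$. Thus $\|\beta\|_2\le50\delta\sqrt t$. The vector $\alpha$ is supported on $\operatorname{supp}(x)\cup V$, so $\|\alpha\|_2\le25\delta\sqrt{2t}$. Adding these proves the error bound.

Finally, suppose $x_j=0$ and $\hat x_j\ne0$. By Lemma 3, either $j\in Q$ or $|p_j|>\gamma$. By (13), the latter holds for at most $625\delta^2t/\gamma^2$ indices. ∎

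## APPENDIX B
## PROOF OF THEOREM 2

The upper bounds follow from Lemma 1, Theorem 1 and (11). For the upper bound in (i), run (3) with tolerance $2\eta$.

For the lower bounds, take $\eta=1$ and put

$$\ell=\sqrt{\log n/m},\qquad M=\lfloor10^{-4}\ell^{-2}\rfloor.$$

Then $\theta=\ell\sqrt t\to0$, $M\to\infty$ and $M=o(m)$. All probabilistic statements below hold with probability tending to one. We repeatedly use two standard facts:

- $\|A_j\|_2=1+o(1)$, uniformly in $j$.
- In a family of $O(n)$ centered, conditionally Gaussian variables, each has magnitude at most $2\sqrt{\log n}$ conditional standard deviations.

### A. Lower Bound for Every Decoder

Suppose $x$ is $s$-sparse, $f$ is $t$-sparse and $\|\Phi^T(Ax+f)\|_\infty\le1/2$. Both pairs $\pm(x,f)$ then produce $b=0$ with admissible noise, so $R_*\ge\|x\|_2$.

First take $x=\mathbf 1_S/4$ and $f=0$, for a fixed set $S$ of size $s$. The Gaussian bounds give $\|A^TA\mathbf 1_S\|_\infty\le1+o(1)$ and $\|A\mathbf 1_S\|_\infty=o(1)$. Hence $R_*\ge\sqrt s/4$.

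Next let $g$ equal $\operatorname{sign}(A_1)$ on the $t$ largest entries of $A_1$, and zero elsewhere. Let $\Pi$ be the orthogonal projection onto $A_1^\perp$. Take

$$x=\frac{\langle A_1,g\rangle}{4\|A_1\|_2^2}\mathbf 1_{\{1\}},\qquad f=-\frac g4,$$

so that $Ax+f=-\Pi g/4$. This vector is orthogonal to $A_1$ and independent of the other columns. Its correlations with the columns are therefore at most $\theta/2$. Its entries have magnitude at most $1/4+o(1)$, because $t\|A_1\|_\infty^2\le4\theta^2$.

The number of entries of $A_1$ exceeding $\sqrt{\log m/(Dm)}$ in magnitude is binomial with mean $m^{1-1/(2D)-o(1)}$, so it exceeds $t$. Consequently $\langle A_1,g\rangle\ge t\ell/D$, and $R_*\ge\theta\sqrt t/(5D)$. This completes (i) and (ii).

### B. Lower Bound for Small Margins

Let $\gamma\le\theta/16$, and put

$$k_*=t\min\{\lambda,\lambda^2\theta^2/\gamma^2\},\qquad k=\lfloor\varepsilon k_*\rfloor,$$

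where $\varepsilon\le1/64$ is a small absolute constant. If $k=0$ or $k_*\le\theta^2t$, part (i) already gives the required bound. We may therefore assume $k\ge1$ and $\lambda>\theta^2$. Then

$$\ell\sqrt k\le\sqrt\varepsilon\,\min\{\theta,\lambda\}.\tag{16}$$

We construct an instance with $x=0$ for which every minimizer has $\|\hat x\|_2\ge\sqrt k/5$. The noise will make $M$ constraints nearly tight. These constraints obstruct the shrinkage of $\hat f$, and $k$ spurious signal coordinates relieve them cheaply.

*Step 1: Selecting columns.* Let $J$ be the first $k$ columns and $T$ the first $t$ rows. Let $\xi$ be $A\mathbf 1_J$ with its entries on $T$ set to zero. Uniformly in $j$,

$$\langle A_j,\mathbf 1_T\rangle=o(1),\qquad\langle A_j,\xi\rangle=(\mathbf 1_J)_j+o(1),\qquad\|\xi\|_\infty\le2\ell\sqrt k.\tag{17}$$

For $j\in J$, the middle estimate follows by separating the contribution of $A_j$ to $\xi$. Summing it over $J$ gives $\|\xi\|_2^2=(1+o(1))k$.

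For $j\notin J$, put

$$X_j=\langle A_j,\xi\rangle/\|\xi\|_2,\qquad Y_j=\langle A_j,\mathbf 1_T\rangle/\sqrt t.$$

Given the columns in $J$, these are independent $\mathcal N(0,1/m)$ variables. Let $\tau=2\gamma+\ell\sqrt k$, so that $\tau\le\theta/4$. Call $j$ *suitable* if

$$\ell/4\le X_j\le\ell/2,\qquad\tau\le\sqrt t\,Y_j\le2\tau.\tag{18}$$

After standardization, both intervals lie in $[0,\frac12\sqrt{\log n}]$. Their lengths are at least $\frac14\sqrt{\log n}$ and $\sqrt{\log n/m}$. The number of suitable columns is therefore binomial with mean at least

$$\frac n2\cdot\frac{n^{-1/4}\log n}{8\pi\sqrt m}\ge\frac{m\log n}{16\pi}.$$

In particular, it exceeds $M$. Let $K$ consist of the first $M$ suitable indices.

Condition on the columns in $J$ and on all $X_j,Y_j$. For $j\notin J$, let $B_j$ be the projection of $A_j$ onto $\{\xi,\mathbf 1_T\}^\perp$. Let $C_j$ be its projection onto

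$$H=\{v:\ v_T=0,\ v\perp\xi\}.$$

The $B_j$ remain independent isotropic Gaussian vectors in their subspace. The same holds for the $C_j$.

*Step 2: Constructing the noise.* Let $\omega\in H$ be the least-norm solution of

$$\langle A_j,\omega\rangle=1-\langle A_j,\mathbf 1_T\rangle\qquad(j\in K).$$

The right-hand sides are fixed by the conditioning and lie in $[0,1]$. Since $\dim H=m-t-1$, the matrix with columns $C_j$, $j\in K$, has least singular value at least $1/2$. Thus $\|\omega\|_2\le2\sqrt M$.

By rotational invariance, the direction of $\omega$ is uniform in $H$ and independent of the columns outside $K$. For a fixed unit vector, its inner product with this direction exceeds $3\ell$ in magnitude with probability at most $2e^{-9\ell^2\dim H/2}$. A union bound gives

$$\|\omega\|_\infty\le1/8,\qquad|\langle A_j,\omega\rangle|\le1/8\quad(j\notin K).$$

Define

$$\bar r=\mathbf 1_T+\omega,\qquad e=\bar r+\tfrac14\xi-\tfrac12\mathbf 1_T.$$

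Then $\|\Phi^T\bar r\|_\infty=1$, and $\Phi^T\bar r$ equals $1$ at the signal coordinates $K$ and the corruption coordinates $T$. For $j\in K$, (17) and (18) give

$$0\le\langle A_j,e\rangle\le1+\|\xi\|_2\ell/8-\tau/2\le1-\gamma.$$

All other entries of $\Phi^Te$ have magnitude at most $1/2$. Hence $e$ has margin $\gamma$.

Take $x=0$ and $f=F\mathbf 1_T$, and set

$$\bar x=\tfrac14\mathbf 1_J,\qquad\bar f=f-\tfrac12\mathbf 1_T-\tfrac14(A\mathbf 1_J)_T.$$

Choose $F$ large enough that $\bar f\ge0$. The pair $(\bar x,\bar f)$ has residual $\bar r$, so it is feasible.

*Step 3: A supporting functional.* Put $\mu=4\|\xi\|_2/\sum_{j\in K}X_j$. By (18), $0<\mu\le C\ell\sqrt k$, so $\mu=o(1)$. Consider

$$g=\mu\sum_{j\in K}A_j=4\xi+\frac{\mu\sum_{j\in K}Y_j}{\sqrt t}\mathbf 1_T+\mu\sum_{j\in K}B_j.$$

The first and third terms have sup norms at most $8\ell\sqrt k$ and $2\mu\ell\sqrt M$. The second has sup norm at most

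$$\frac{64\sqrt k\,\tau}{t\ell}=\frac{128\gamma}\theta\sqrt{\frac kt}+\frac{64k}t\le192\sqrt\varepsilon\,\lambda.$$

By (16), a sufficiently small $\varepsilon$ gives $\|g\|_\infty\le\lambda$. Now let

$$v=g+(\lambda\mathbf 1_T-g_T)=\lambda\mathbf 1_T+4\xi+\mu\sum_{j\in K}C_j.$$

The first expression is a nonnegative combination of columns of $\Phi$ whose inner products with $\bar r$ equal $1$. Therefore

$$\langle v,r\rangle\le\langle v,\bar r\rangle\quad\text{whenever }\|\Phi^Tr\|_\infty\le1.\tag{19}$$

Also $\|v\|_\infty\le\lambda$, and $v=\lambda$ on $T$. Separating the term $i=j$ when $j\in K$, the Gaussian bounds give $|\langle A_j,\sum_{i\in K}C_i\rangle|\le2$ for all $j$. With (17), this yields

$$\|A^Tv-4\cdot\mathbf 1_J\|_\infty=o(1).\tag{20}$$

*Step 4: Conclusion.* Let $(\hat x,\hat f)$ be any minimizer. By (19),

$$\langle A^Tv,\hat x\rangle+\lambda\|\hat f\|_1\ge\langle v,A\hat x+\hat f\rangle\ge\langle v,A\bar x+\bar f\rangle=\langle A^Tv,\bar x\rangle+\lambda\|\bar f\|_1.$$

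Optimality gives $\|\hat x\|_1+\lambda\|\hat f\|_1\le\|\bar x\|_1+\lambda\|\bar f\|_1$. Subtracting,

$$\langle A^Tv,\hat x\rangle-\|\hat x\|_1\ge\langle A^Tv,\bar x\rangle-\|\bar x\|_1.$$

By (20), the left side is at most $(3+o(1))\|\hat x_J\|_1$, and the right side equals $(3+o(1))k/4$. Hence $\|\hat x\|_2\ge\sqrt k/5$ for large $m$. Since $k\ge\varepsilon k_*/2$, this and (i) prove (iii). ∎

## APPENDIX C
## PROOF OF THEOREM 3

Take $\eta=1$, and work on the event $\delta_{2t,2t}\le\delta:=30\theta\le1/100$. Define $d=(z,h)$, $y$, $p$ and $r$ as in Section II, now for a solution of (2). The optimality condition is

$$\Phi^Tr\in\rho\,\partial\|\cdot\|_\nu(\hat w).\tag{21}$$

*Upper bound.* Take $\rho=2/\lambda$, so that $|(\Phi^Te)_j|\le\rho\nu_j/2$. Let $S$ and $T$ be the supports of $x$ and $f$. From $\|\Phi d\|_2^2=\langle d,\Phi^Te-\Phi^Tr\rangle$ and (21),

$$\|\Phi d\|_2^2+\frac\rho2\|d\|_\nu\le2\rho(\|z_S\|_1+\lambda\|h_T\|_1)\le4\sqrt{2t}\,\|d\|_2.$$

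Since $\frac\rho2\|d\|_\nu\ge\|d\|_1$, we get $N(d)\le7\|d\|_2$. Then (4) gives $\|\Phi d\|_2^2\ge\|d\|_2^2/2$, and so $N(d)\le80\sqrt t$.

By (6) and (21), $\hat x_j=\operatorname{soft}_\rho(y_j-p_j)$. This vanishes outside $S$ and the $t$ largest entries of $p$, because $1+80\delta\le\rho$. Also $|z_j|\le(\rho+1)(\mathbf 1_S)_j+|p_j|$. Therefore

$$\|z\|_2\le3\sqrt s/\lambda+80\delta\sqrt{2t}.$$

*Lower bound.* Theorem 2(i) supplies the term $\theta\sqrt t$. We obtain the other term in two cases, on events that do not depend on $\rho$.

Suppose first that $\lambda\rho\ge1/32$. Take $f=e=0$ and $x=\rho\sqrt s\,\mathbf 1_S$, with $|S|=s$. Optimality gives $\|\hat x\|_1\le\|x\|_1$. Hence $\|z\|_1\le2\sqrt s\|z\|_2$, and (4) gives $\|Az\|_2\le2\|z\|_2$. The residual is $-Az$ clipped entrywise at $\lambda\rho$, so $\|r\|_2\le2\|z\|_2$.

If $\hat x$ is not positive on all of $S$, then $\|z\|_2\ge\rho\sqrt s$. Otherwise (21) gives $\rho\sqrt s=\|A_S^Tr\|_2\le4\|z\|_2$. In both cases $\|z\|_2\ge\sqrt s/(128\lambda)$.

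Suppose now that $\lambda\rho<1/32$. Let $\ell$, $M$ and $\Pi$ be as in Appendix B. Let $g_1,g_2$ be the restrictions of $\operatorname{sign}(A_1)$ to two fixed disjoint sets of $M$ rows. Each $\langle A_1,g_i\rangle$ has variance at most $M/m=o(1)$, so

$$\langle A_1,g_i\rangle=M\sqrt{2/(\pi m)}+o(1).$$

For $j\ne1$, both $|\langle A_j,g_i\rangle|$ and $|\langle A_j,\Pi g_i\rangle|$ are at most $2\ell\sqrt M\le1/50$. Set

$$b=\tfrac14g_1-\lambda\rho g_2,\qquad x=\frac{\langle A_1,b\rangle}{\|A_1\|_2^2}\mathbf 1_{\{1\}},\qquad f=0,\qquad e=\Pi b.$$

Then $b=Ax+e$ and $\|x\|_2\asymp\sqrt m/\log n$. The noise is admissible, since $\|A^Te\|_\infty\le1/25$ and $\|e\|_\infty\le1/4+2\ell\|x\|_2=1/4+o(1)$.

The vector $r=\lambda\rho(g_1-g_2)$ is $b$ clipped at $\lambda\rho$, and it satisfies $\|A^Tr\|_\infty<\rho$. Thus $(0,b-r)$ satisfies (21). All minimizers share this residual by strict convexity, so all have $\hat x=0$. By (12), their error $\|x\|_2$ exceeds $\sqrt t\ge\sqrt s/\lambda$ for large $m$. ∎
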